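# The Complexity of Stationarity for Linear Programs with One Excluded Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a first-order stationary point of a linear function on a rational polytope from which one open ball has been removed, when a feasible point is given. The ball involves $k$ of the $n$ variables. Stationarity is measured by the relative residual $\theta$ of the optimality condition for the $\epsilon$-active constraints, with $\epsilon$ written in binary. For $k\le 2$ we give a method whose running time is polynomial in the size of the data, $\theta$ and $\epsilon$. For every fixed $k\ge 3$, and for $k=n$, the problem is PLS-complete. This holds for every fixed $\theta<1$, although every feasible point solves the problem when $\theta=1$. It also holds when the active gradients are linearly independent at every feasible point. Without any complexity hypothesis, we give instances of size polynomial in $p$ on which every method that moves along feasible segments needs $2^{p-3}$ steps. The hard instances use an exponentially small $\epsilon$, which cannot be avoided.

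**Key words.** Reverse convex constraint, feasible descent, stationary point, $\epsilon$-active constraint, PLS-completeness, inapproximability.

## 1. Introduction

We are concerned with the problem

$$
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{subject to} & g_i(x)=a_i^Tx-b_i\le 0,\quad i=1,\dots,m,\\
& g_0(x)=\delta-\|x_{[k]}-\hat x\|^2\le 0,
\end{array}\tag{1}
$$

where $x\in\Re^n$, $x_{[k]}=(x_1,\dots,x_k)$, $\hat x\in\Re^k$, $\delta>0$, and $\|\cdot\|$ is the 2-norm. Lucidi, Sciandrone and Tseng [11] motivate their feasible descent methods with two kinds of constraint. One is linear. The other keeps the iterates out of a ball around an input at which a simulation fails. Problem (1) has both kinds, and the simplest possible objective.

The analysis in [11] is asymptotic. The one computational difficulty singled out there is that projecting onto a nonconvex set is a global optimization problem. That difficulty does not arise for (1): every $g_i$ is concave, so a step that satisfies the linearized constraints is already feasible. One may therefore expect a stationary point of (1), or at least a rough approximation of one, to be easy to find. We show that this is true when the ball involves two variables and, unless every problem in PLS is solvable in polynomial time, false when it involves three.

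Call a feasible point $(\theta,\epsilon)$-stationary if nonnegative multipliers for its $\epsilon$-active constraints bring the norm of the Lagrangian gradient down to $\theta\|c\|$. Zero multipliers achieve $\theta=1$. For rational data, a bounded polytope and a given feasible point, we prove the following.

- For every fixed $\theta\in(0,1)$, computing a $(\theta,\epsilon)$-stationary point, with $\epsilon$ given in binary, is PLS-complete for each fixed $k\ge3$ and for $k=n$ (Proposition 5.2, the main result). The hard instances satisfy the linear independence constraint qualification (LICQ) at every feasible point, so they satisfy all the regularity assumptions of [11].
- For $k\le2$, such a point can be computed in polynomial time, with no constraint qualification (Proposition 6.1).
- For $k\ge 3$ there are instances of size polynomial in $p$ on which every feasible polygonal path from the starting point to such a point has at least $2^{p-3}$ segments (Proposition 7.1).

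Linear programs with one reverse convex constraint go back at least to Hillestad and Jacobsen [7]. Deciding the feasibility of (1) is NP-hard [6], which is why a feasible point is supplied. Local minimization of a quadratic on a polytope is also NP-hard [1]. Stationary points always exist in our setting, so the appropriate classes are PLS, the class of local search problems [9], and its subclass CLS. Fearnley, Goldberg, Hollender and Savani proved that finding a stationary point on a box is CLS-complete, first for objectives given by circuits [4] and then for quadratic objectives [5]. By [3], two negative eigenvalues suffice. PLS-completeness is known for unconstrained stationary points of functions given by programs [8], and for second-order points on polytopes [10].

In these completeness results the difficulty lies in the objective, and it appears only at high accuracy. On a polytope, the projected gradient method reaches residual $\theta$, with the exact active set, in $O(L\Delta_f/\theta^2)$ iterations. Here $L$ is the Lipschitz constant of the gradient and $\Delta_f$ is the initial gap. Our hard instances have a linear objective with $\|c\|=1$ and a feasible set inside a ball of radius 2, yet no fixed reduction of the residual is tractable. Hence, unless PLS is polynomially solvable, a guarantee of polynomially many iterations for nonconvex constraints, even under LICQ, must depend on conditioning, relax feasibility or complementarity, or call a hard subproblem. The exact projections used in [14] are subproblems of this kind.

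Several tools are borrowed. The planar layout of Section 3 adapts the labyrinth of [4]. Taking a maximum of local affine pieces and reading the digits of several shifted points are ideas found in [5]. The polyhedral description of a square comes from [2, 16], and that of a product from [12]. In view of [3], simulating a circuit with two concave directions is not new in itself, and Section 4 derives the form we need from scratch. To our knowledge, the classification of (1) and the hardness for every $\theta<1$ are new.

Throughout, $P$ is the set defined by the linear constraints and $\mathcal F$ is the feasible set of (1). Following [11], we let

$$
I(x;\epsilon)=\{i\in\{0,\dots,m\}: g_i(x)\ge-\epsilon\},\qquad
T(x;\epsilon)=\{d:\nabla g_i(x)^Td\le0\ \ \forall i\in I(x;\epsilon)\}.
$$

A point $x\in\mathcal F$ is *$(\theta,\epsilon)$-stationary* if

$$
c^Td\ge-\theta\|c\|\|d\|\qquad\forall d\in T(x;\epsilon).\tag{2}
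$$

By Moreau's decomposition, (2) is equivalent to the multiplier condition above. An exact stationary point satisfies (2) for all $\theta,\epsilon\ge0$.

**Assumption A** The data of (1) are rational, $P$ is bounded, and a rational point $x_0\in\mathcal F$ is given.

We denote by STAT the problem of computing a rational $(\theta,\epsilon)$-stationary point under Assumption A, given rationals $\theta\in(0,1)$ and $\epsilon>0$ in binary. The case $c=0$ is trivial and (2) is invariant under scaling of $c$, so we take $\|c\|\ge1$.

A rational number is *explicit* if it can be computed in polynomial time from the input under discussion. We use standard facts on the size and computation of solutions of linear systems and linear programs [15]. We also use the following form of Hoffman's bound [15, Theorem 10.5]. For a rational matrix $A$ there is an explicit $\chi$ such that, if $\{x:Ax\le b\}$ and $\{x:Ax\le b'\}$ are nonempty, every point of the first set is within $\chi\|b-b'\|_\infty$ of the second.

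## 2. Feasible Steps and Membership in PLS

Let $M_0>0$ be an explicit bound on all $\|\nabla g_i\|$ over $P$, and put $t_0=\epsilon/M_0$.

**Proposition 2.1.** *Under Assumption A, suppose that $x\in\mathcal F$ is not $(\theta,\epsilon)$-stationary. Then there is a unit vector $d$ with $c^Td<-\theta$ such that*

$$
g_i(x+td)\le g_i(x)+t\nabla g_i(x)^Td\le0\qquad\forall i,\ \forall t\in[0,t_0].
$$

**Proof.** Take a unit vector $d\in T(x;\epsilon)$ violating (2). The first inequality is concavity. The second holds for $i\in I(x;\epsilon)$ because $d\in T(x;\epsilon)$, and for the other $i$ because $t_0M_0=\epsilon$. ∎

A search problem is in PLS if it reduces in polynomial time to the following one. Given polynomial-time maps that assign a neighbor and an integer potential to each binary string of a given length, find a string whose neighbor does not have smaller potential.

**Proposition 2.2.** STAT *belongs to* PLS.

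**Proof.** Condition (2) can be checked in polynomial time by projecting $-c$ onto $T(x;\epsilon)$, which is a convex quadratic program.

Given a rational $x\in\mathcal F$, compute a vertex solution $x'$ of

$$
\min\{c^Tx': x'\in P,\ g_0(x)+\nabla g_0(x)^T(x'-x)\le0\}.
$$

Then $x'\in\mathcal F$, and $x'$ is a vertex of $P$ or lies on an edge of $P$. If it is a vertex, let $x^+=x'$. Otherwise divide the edge into $2^l$ equal parts, where $l$ is independent of $x$ and so large that $c^Tx$ varies by at most $\theta t_0/2$ on each part. The set $\{g_0>0\}$ is convex and does not contain $x'$. Hence at least one endpoint of a part containing $x'$ is feasible, and we call it $x^+$.

The encoding length of $x^+$ has a polynomial bound that does not depend on $x$. By Proposition 2.1, if $x$ is not $(\theta,\epsilon)$-stationary, then

$$
c^Tx^+\le c^Tx-\theta t_0/2.\tag{3}
$$

Use strings long enough to encode $x_0$ and every $x^+$. A string encoding a feasible point $x$ has neighbor $x^+$ and potential $\lfloor 2c^Tx/(\theta t_0)\rfloor$. Every other string has neighbor $x_0$ and a potential larger than all of these. By (3), every local optimum solves STAT. ∎

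**Note 1.** By (3), iterating $x\mapsto x^+$ solves STAT in $O(1+\Delta_fM_0/(\theta\epsilon))$ steps. So a hardness result needs $\epsilon/(\Delta_f M_0)$ to be smaller than any inverse polynomial when $\theta$ is fixed.

## 3. A Planar Problem

We reduce from ITER, which is PLS-complete [13] (see also [4]). Its input is a Boolean circuit computing a map $S$ of $\{1,\dots,N\}$ into itself, with $N=2^p$ and $S(1)>1$. After replacing $S(v)$ by $\max\{v,S(v)\}$, the task is as follows. Call $v$ *live* if $S(v)>v$, and *terminal* if $v$ is live and $S(v)$ is not. We must find a terminal node.

Let $Z\subset\mathbb Z^2$ consist of

- the *column points* $(3v,j)$, where $v$ is live and $3\le j\le3v$;
- the *row points* $(i,3v)$, where $v$ and $S(v)$ are live, $3v<i<3S(v)$, and $i\ne3w+1$ for every live $w>v$.

Membership in $Z$ can be decided in polynomial time. We call $(3v,3v)$ a *terminal point* if $v$ is terminal. Let $e_1,e_2$ denote the coordinate vectors.

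**Proposition 3.1.**

*(i) If $z\in Z$ is not a terminal point, then exactly one of $z+e_1$ and $z+e_2$ is in $Z$.*

*(ii) If $z\in\mathbb Z^2$ and both $z+e_1$ and $z+e_2$ are in $Z$, then $z$ or $z+e_1+e_2$ is in $Z$.*

**Proof.** *(i)* Let $z=(3v,j)$ be a column point with $j<3v$. Then $z+e_2\in Z$. The point $z+e_1$ could only belong to the row of a node smaller than $v$, and it is omitted from such rows because $v$ is live.

If $z=(3v,3v)$ is not terminal, then $z+e_1\in Z$ and $z+e_2\notin Z$.

Finally, let $z=(i,3v)$ be a row point that is not a column point. Then $i\ne3w$ for every live $w$, so $z+e_2\notin Z$. The point $z+e_1$ is either a row point or the column point $(3S(v),3v)$.

*(ii)* The two points differ by one in each coordinate. So one of them is a column point $(3w,j)$ and the other is a row point $(i,3v)$ with $|i-3w|=1$. From $3v<i$ we get $v\le w$. Hence $(3w,3v)$ is a column point, and it equals $z$ or $z+e_1+e_2$. ∎

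We next interpolate the indicator function of $Z$. Let $\phi(t)=3t^2-2t^3$. For $u\in z+[0,1]^2$ with $z\in\mathbb Z^2$, put $\phi_i=\phi(u_i-z_i)$ and

$$
q(u)=\chi_{00}(1-\phi_1)(1-\phi_2)+\chi_{10}\phi_1(1-\phi_2)+\chi_{01}(1-\phi_1)\phi_2+\chi_{11}\phi_1\phi_2,
$$

where $\chi_{ij}=1$ if $z+(i,j)\in Z$ and $\chi_{ij}=0$ otherwise. Since $\phi'(0)=\phi'(1)=0$, the function $q$ is continuously differentiable, and $\nabla q$ is Lipschitz with an absolute constant. Moreover $|\partial_iq|\le3/2$, and $q(u)>0$ only if $\|u-z\|_\infty<1$ for some $z\in Z$.

Let $\kappa\le1/2$ be a power of $1/2$. For $y\in\Re^2$ define

$$
u(y)=(3,3)+4N\,(y_1+y_2/\kappa,\ y_1-y_2/\kappa),\qquad h(y)=\tfrac12-q(u(y))-\tfrac18y_1 .
$$

This change of variables makes rows and columns nearly parallel to the $y_1$-axis. The last term of $h$ makes the set $\{h\le0\}$ widen along them. The gradient of $h$ has an explicit integer Lipschitz constant $L\ge1$. At dyadic points, $h$ and $\nabla h$ have dyadic values that can be computed in polynomial time.

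**Proposition 3.2.**

*(i) $h(0)=-1/2$.*

*(ii) If $y\in[-1,1]^2$ and $h(y)\le1/4$, then $q(u(y))\ge1/8$ and $y\in[-3/4,3/4]^2$.*

*(iii) If $\lfloor u(y)\rfloor$ is not a terminal point, then $\nabla h(y)^Ta\le-1/8$ for $a=(1,\kappa)$ or for $a=(1,-\kappa)$.*

**Proof.** Assertion (i) holds because $(3,3)\in Z$. In (ii), the bound on $q$ is immediate. It implies $u(y)\in(2,3N+1)^2$, which gives the bound on $y$.

For (iii), note that

$$
\nabla h(y)^T(1,\kappa)=-8N\partial_1q-\tfrac18,\qquad \nabla h(y)^T(1,-\kappa)=-8N\partial_2q-\tfrac18 .
$$

Take $z=\lfloor u(y)\rfloor$. We have $\partial_1q\ge0$ if $\chi_{10}\ge\chi_{00}$ and $\chi_{11}\ge\chi_{01}$. We have $\partial_2q\ge0$ if $\chi_{01}\ge\chi_{00}$ and $\chi_{11}\ge\chi_{10}$. If $\chi_{00}=1$, one of these two conditions holds by Proposition 3.1(i). If $\chi_{00}=0$, both fail only when $\chi_{10}=\chi_{01}=1$ and $\chi_{11}=0$, which Proposition 3.1(ii) excludes. ∎

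## 4. Representing the Planar Function by Linear Constraints

In this section we show that, after a large multiple of $\|y\|^2$ is added, $h$ is close to the value function of a linear program of polynomial size. We begin with the known description of a square.

**Proposition 4.1.** *Consider variables $\alpha_0,\dots,\alpha_J\in[0,1]$ subject to $\alpha_l\le\min\{2\alpha_{l-1},2-2\alpha_{l-1}\}$ for $l=1,\dots,J$, and let*

$$
e(\alpha)=\alpha_0-\sum_{l=1}^J4^{-l}\alpha_l-4^{-J-1}.
$$

*Every solution satisfies $e(\alpha)\ge\alpha_0^2-4^{-J-1}$. For each $\alpha_0\in[0,1]$, the solution in which every $\alpha_l$ equals its upper bound satisfies $e(\alpha)\le\alpha_0^2$.*

**Proof.** Let $F(t)=t-t^2$ and $t'=\min\{2t,2-2t\}$. Then $F(t)=(t'+F(t'))/4$, and $t+F(t)$ is increasing on $[0,1]$. By induction,

$$
F(\alpha_0)\ge\sum_{l=1}^J4^{-l}\alpha_l+4^{-J}F(\alpha_J),
$$

with equality for the special solution. Both claims follow from $0\le F\le1/4$. ∎

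Let $A_1,A_2,B$ be affine functions with $A_1,A_2\le1$. To *relax* the convex inequality $\max\{0,A_1,A_2\}^2\le B$ means to replace it by a new copy of the system in Proposition 4.1, together with $\alpha_0\ge A_1$, $\alpha_0\ge A_2$ and $e(\alpha)\le B$. Every solution of the inequality extends to a solution of the relaxation. The relaxation implies the inequality up to the error $\tau'=4^{-J-1}$.

The order of the quantifiers in the next proposition is essential: $\Lambda$ is fixed before $\tau$.

**Proposition 4.2.** *Let $\gamma\in(0,1)$ be rational. There are an explicit $\Lambda\ge L$ and a function $\tilde h$ such that, for all $y,y'\in[-1,1]^2$,*

$$
|\tilde h(y)-h(y)|\le\gamma,\qquad
\tilde h(y')-\tilde h(y)\le\nabla h(y)^T(y'-y)+\gamma\|y'-y\|+3L\|y'-y\|^2,\tag{4}
$$

*and the following holds. Given a rational $\tau>0$, one can compute in polynomial time a system of linear inequalities defining a polytope $W\subset[-1,1]^{2+n'}$, and an affine function $\lambda$, such that*

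*(i) $\lambda(y,w)\ge\tilde h(y)+\Lambda\|y\|^2-\tau$ for all $(y,w)\in W$;*

*(ii) for every $y\in[-1,1]^2$ there is $w(y)$ with $(y,w(y))\in W$ and $\lambda(y,w(y))=\tilde h(y)+\Lambda\|y\|^2$, and $w(0)=0$.*

**Proof.** *Step 1 (Tangent planes).* Let $r$ be the least integer with $\Delta=2^{2-r}\le\gamma/(4L)$. Divide $[-2,2]^2$ into $4^r$ squares of side $\Delta$. For each center $\xi$, let $\ell_\xi$ be the tangent plane at $\xi$ of $H=h+L\|\cdot\|^2$. Define

$$
G=\max_\xi\ell_\xi,\qquad\tilde h=G-L\|\cdot\|^2 .
$$

We have

$$
\tfrac12L\|y-\xi\|^2\le H(y)-\ell_\xi(y)\le\tfrac32L\|y-\xi\|^2,
$$

and every $y\in[-1,1]^2$ is within $\Delta/\sqrt2$ of a center. Hence $0\le H(y)-G(y)\le3L\Delta^2/4\le\gamma$, and

$$
\ell_\xi(y)=G(y)\quad\Longrightarrow\quad\|y-\xi\|\le5\Delta/4.\tag{5}
$$

If $\xi$ attains the maximum at $y'$, then $G(y')-G(y)\le\nabla H(\xi)^T(y'-y)$. Since $\nabla H$ is $3L$-Lipschitz, (5) gives

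$$
\|\nabla H(\xi)-\nabla H(y)\|\le\gamma+3L\|y'-y\| .
$$

Subtracting $L\|y'\|^2-L\|y\|^2$ now yields (4).

The three coefficients of $\ell_\xi$ are dyadic and computable in polynomial time. So we can construct a circuit of NAND gates, of polynomial size, that takes the $2r$ binary digits indexing a square and returns the coefficients exactly. Each coefficient is returned in the form $-2^{B}+\sum_{l=-B}^B2^l\beta_l$, with output bits $\beta_l$ and a fixed $B$.

*Step 2 (The linear system).* The product of a bit $\beta$ and a number $t$ is represented by a variable $\mu$ with

$$
0\le\mu\le\beta,\qquad t+\beta-1\le\mu\le t.\tag{6}
$$

These inequalities force $\beta,t\in[0,1]$. They hold for $\mu=\beta t$ when $\beta\in\{0,1\}$ and $t\in[0,1]$. They also imply $|\mu-\bar\beta t|\le|\beta-\bar\beta|$ for $\bar\beta\in\{0,1\}$.

A NAND gate with inputs $\beta',\beta''$ and output $\beta$ is represented by

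$$
0\le\beta\le1,\qquad\beta\ge1-\beta',\qquad\beta\ge1-\beta'',\qquad\beta\le2-\beta'-\beta''.\tag{7}
$$

A correct binary evaluation satisfies (7). In any solution of (7), the deviation of the output from a correct evaluation is at most the sum of the deviations of the inputs.

The system has variables $y\in[-1,1]^2$, $\rho\in[0,1]^2$ and $v$, where $|v|$ is at most an explicit bound for $|G|$ on $[-1,1]^2$. It contains the relaxations of $y_i^2\le\rho_i$ for $i=1,2$. It also contains one block for each of the 25 shifts $o\in\{0,\pm\Delta/2,\pm\Delta\}^2$, which we now describe.

Put $\omega=2^{-r-2}$ and $t^\pm=1/2\pm\omega$. For each coordinate $i$, start from the affine expressions

$$
t_1=\frac{y_i+o_i+2}{4},\qquad s_1=\frac{\rho_i+2(o_i+2)y_i+(o_i+2)^2}{16}.
$$

For $j=1,\dots,r$, introduce $\beta_j$ and $\mu_j$, impose (6) on $(\mu_j,\beta_j,t_j)$, and define

$$
t_{j+1}=2t_j-\beta_j,\qquad s_{j+1}=4s_j-4\mu_j+\beta_j .
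$$

Impose also the relaxations of

$$
\begin{aligned}
[t^--t_j]_+^2&\le s_j-2t^-t_j+(t^-)^2-\omega^2\beta_j,\\
[t_j-t^+]_+^2&\le s_j-2t^+t_j+(t^+)^2-\omega^2(1-\beta_j),
\end{aligned}\tag{8}
$$

where $[\cdot]_+=\max\{0,\cdot\}$.

Feed the $2r$ variables $\beta_j$ of the block to a copy of the circuit, written by means of (7). Represent by (6) the products of its output bits with $(y_1+1)/2$ and $(y_2+1)/2$. The value at $y$ of the plane returned by the circuit then becomes an affine expression $\ell^o$ in the variables, and we require $v\ge\ell^o$.

Let $w$ collect all variables other than $y$. Define

$$
\lambda=v+K(\rho_1+\rho_2),\qquad\Lambda=K+L,
$$

where $K$ is specified in Step 4.

*Step 3 (Proof of (ii)).* Given $y$, take $\rho_i=y_i^2$. In each block, take $\beta_j=1$ if $t_j\ge1/2$ and $\beta_j=0$ otherwise, and take $\mu_j=\beta_jt_j$. By induction, $t_j\in[0,1]$ and $s_j=t_j^2$. The inequalities (8) then read

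$$
\omega^2\beta_j\le[t_j-t^-]_+^2,\qquad\omega^2(1-\beta_j)\le[t^+-t_j]_+^2,
$$

and both hold. Evaluate the gates and the products correctly. Each $\ell^o$ is then $\ell_\xi(y)$ for the center $\xi$ of a square containing $y+o$. So $v=G(y)$ is allowed, and

$$
\lambda=G(y)+K\|y\|^2=\tilde h(y)+\Lambda\|y\|^2 .
$$

*Step 4 (Proof of (i)).* Let $(y,w)$ be any solution of the system, and let $\xi$ attain $G(y)$. By (5), some shift satisfies $\|y+o-\xi\|_\infty\le\Delta/4$. We consider only the block of this shift. Bars denote the values assigned in Step 3 for the same $y$. Then $\bar\ell^o=G(y)$.

For each coordinate, $\bar t_1$ is at distance at least $\omega$ from every multiple of $2^{-r}$. Therefore $|\bar t_j-1/2|\ge\omega$ for $j\le r$. Put

$$
E=|\rho_1-y_1^2|+|\rho_2-y_2^2|+\tau',\qquad E_j=|t_j-\bar t_j|+|s_j-\bar t_j^{\,2}|+\tau',
$$

so that $E_1\le E$. If $\bar\beta_j=0$, then $\bar t_j\le t^-$, and the relaxation of the first inequality in (8) gives

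$$
\omega^2\beta_j\le(s_j-t_j^2)+[t_j-t^-]_+^2+\tau'\le|s_j-\bar t_j^{\,2}|+3|t_j-\bar t_j|+\tau'\le3E_j .
$$

If $\bar\beta_j=1$, the second inequality gives $\omega^2(1-\beta_j)\le3E_j$ in the same way. By (6), $|\mu_j-\bar\mu_j|\le|\beta_j-\bar\beta_j|+|t_j-\bar t_j|$. Hence

$$
E_{j+1}\le6E_j+6|\beta_j-\bar\beta_j|\le24\,\omega^{-2}E_j .
$$

So every input of the circuit deviates from its correct value by at most $(24\omega^{-2})^rE$. The largest deviation at most doubles at each gate, and the deviations of the products are controlled by (6). This gives an explicit $K\ge1$, independent of $\tau'$, with $|\ell^o-G(y)|\le KE$.

Since $\rho_i-y_i^2\ge-\tau'$, we have $E\le\rho_1+\rho_2-\|y\|^2+5\tau'$. Consequently

$$
\lambda\ge G(y)-KE+K(\rho_1+\rho_2)\ge G(y)+K\|y\|^2-5K\tau' .
$$

Choosing $J$ so that $5K\tau'\le\tau$ proves (i).

All variables have explicit bounds, and $w(0)$ can be computed in polynomial time. A translation and a scaling of $w$ therefore give $w(0)=0$ and $W\subset[-1,1]^{2+n'}$. ∎

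## 5. A Ball in Three or More Variables

We now turn the constraint $\lambda(y,w)\le\Lambda\|y\|^2$ into the exterior of a ball. The variables other than $y$ are scaled down so far that they hardly affect the direction of a step.

**Proposition 5.1.** *Let $k\ge3$ be fixed, or let $k=n$. Given an instance of* ITER *and a rational $\theta\in(0,1)$, one can compute in polynomial time an instance of* (1) *with $c=-e_1$, and a rational $\epsilon>0$, with the following properties.*

*(i) $P$ is bounded and contains $(\hat x,0)$ in its interior. The origin satisfies all constraints strictly. Every $x\in\mathcal F$ satisfies $\|x\|\le2$ and the LICQ.*

*(ii) Suppose that $g_i(x)\le\epsilon$ for all $i$, and let $u=u(x_1,x_2)$. Then $q(u)>0$. Moreover, either the integer nearest to $u_1/3$ is a terminal node, or there is $d$ with*

$$
c^Td<-\theta\|d\|,\qquad\nabla g_i(x)^Td<0\quad\forall i\in I(x;\epsilon).\tag{9}
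$$

**Proof.** *Step 1 (A preliminary instance).* Choose $\kappa<(1-\theta)/4$ in Section 3. Apply Proposition 4.2 with $\gamma=1/64$ to obtain $\Lambda$, and set

$$
\sigma=\frac1{256\Lambda},\qquad\tau=\frac\sigma{64},\qquad\eta=\frac{\sigma}{64\Lambda}.
$$

Let $W$ and $\lambda$ correspond to this $\tau$. By adding unused variables in $[-1,1]$, we may assume that $n=n'+3\ge k$. Let $M\ge8$ be an explicit bound on $|\lambda|/\Lambda$ over $W$, and put $D=M+n'$. Choose an explicit power $\nu$ of $1/2$ with

$$
5\Lambda D^2\nu^2\le\sigma/64,\qquad2D\nu\le\kappa\sigma.\tag{10}
$$

Define

$$
P_0=\{x=(y,\zeta,\nu w):\ (y,w)\in W,\ \ \nu\lambda(y,w)/\Lambda\le\zeta\le1/(2\nu)\}.
$$

Let $\hat x=(0,0,1/(2\nu),0,\dots,0)\in\Re^k$ and $\delta_0=1/(4\nu^2)$, and put

$$
\bar g(x)=\delta_0-\|x_{[k]}-\hat x\|^2=\frac\zeta\nu-\zeta^2-\|y\|^2-\nu^2\sum_{j\le k-3}w_j^2 .
$$

Since $\lambda(0,0)=\tilde h(0)<0$, both the origin and $(\hat x,0)$ lie in $P_0$. Also $\bar g(0)=0$.

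*Step 2 (Descent in the preliminary instance).* Let $\bar x=(y,\zeta,\nu w)\in P_0$ satisfy $\bar g(\bar x)\le\eta$. If $\zeta\ge0$, then $\zeta/(2\nu)\le\zeta/\nu-\zeta^2\le4$. In all cases $\zeta\ge-M\nu$. Thus $|\zeta|\le M\nu$ and $\|(\zeta,\nu w)\|\le D\nu$. Proposition 4.2(i) gives

$$
\tilde h(y)\le\tau+\Lambda(\zeta/\nu-\|y\|^2)\le\tau+\Lambda\eta+\Lambda D^2\nu^2.\tag{11}
$$

In particular $h(y)\le1/4$. By Proposition 3.2(ii), $q(u(y))\ge1/8$ and $y\in[-3/4,3/4]^2$.

Suppose that $\lfloor u(y)\rfloor$ is not a terminal point. Take $a$ from Proposition 3.2(iii), let $y'=y+\sigma a\in[-1,1]^2$, and define

$$
x'=\big(y',\ \nu\lambda(y',w(y'))/\Lambda,\ \nu w(y')\big)\in P_0 .
$$

The last $n-2$ coordinates of $x'$ also have norm at most $D\nu$. By Proposition 4.2(ii), $\bar g(x')\le\tilde h(y')/\Lambda$. By (4) and $\|a\|^2\le2$,

$$
\tilde h(y')\le\tilde h(y)-3\sigma/32+6\Lambda\sigma^2 .
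$$

Since $\bar g$ is quadratic,

$$
\bar g(\bar x)+\nabla\bar g(\bar x)^T(x'-\bar x)=\bar g(x')+\|(x'-\bar x)_{[k]}\|^2\le\tilde h(y')/\Lambda+2\sigma^2+4D^2\nu^2 .
$$

By (10) and (11), $\Lambda$ times the right-hand side is at most

$$
\tau+\Lambda\eta+5\Lambda D^2\nu^2-\frac{3\sigma}{32}+8\Lambda\sigma^2\le\frac{3\sigma}{64}-\frac{3\sigma}{32}+\frac{\sigma}{32}=-\Lambda\eta .
$$

We have shown that

$$
\bar g(\bar x)+\nabla\bar g(\bar x)^T(x'-\bar x)\le-\eta,\qquad\|x'-\bar x-\sigma e_1\|\le\kappa\sigma+2D\nu\le2\kappa\sigma.\tag{12}
$$

*Step 3 (Removal of degeneracy).* Write $P_0=\{x:Ax\le b^0\}$ with integer data and $m$ rows $a_i^T$. Let $B_0\ge1$ be an explicit bound on the absolute values of the subdeterminants of $A$. The final instance has

$$
b_i=b_i^0+\pi^i,\qquad\delta=\delta_0-\pi',\qquad\epsilon=\pi^m/2,
$$

where $0<\pi'\le\pi<1/(2B_0)$ are specified below. Then $P$ is bounded, $P_0$ lies in its interior, and $g_0=\bar g-\pi'$. In particular, the origin is strictly feasible.

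Suppose that the rows active at some point of $P$ are linearly dependent. Cramer's rule gives a nonzero integer vector $\varphi$, supported on these rows, with $\varphi^TA=0$ and $\|\varphi\|_\infty\le B_0$. Then

$$
\varphi^Tb^0+\sum_i\varphi_i\pi^i=0 .
$$

This is impossible, because for $\pi<1/(2B_0)$ the nonzero term of lowest degree exceeds the sum of the others in absolute value.

Suppose next that $g_0(x)=0$ and that $\nabla g_0(x)$ lies in the span of the active rows. Then $x$ minimizes $\|x_{[k]}-\hat x\|^2$ on the affine set defined by these rows, and the minimum value is $\delta$. Each such minimum value comes from a linear system of polynomial size. It is therefore rational, with denominator at most an explicit $Q$ that depends on $\pi$ but not on the choice of rows. The number $\delta_0$ is an integer. Taking $\pi'=\min\{\pi,1/(2Q)\}$ thus rules this case out, and the LICQ holds throughout $\mathcal F$.

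*Step 4 (Descent in the final instance).* Suppose that $g_i(x)\le\epsilon$ for all $i$. Then $\bar g(x)\le2\pi$. By Hoffman's bound there is $\bar x\in P_0$ with $\|x-\bar x\|\le2\chi\pi$. We choose $\pi\le\eta/4$ small enough to guarantee the following:

- $\|x-\bar x\|\le\kappa\sigma$ and $\|u(x_1,x_2)-u(\bar x_1,\bar x_2)\|_\infty\le1/32$;
- $\bar g(\bar x)\le\eta$;
- for every $x'\in P_0$, the linearizations of $\bar g$ at $x$ and at $\bar x$ differ at $x'$ by at most $\eta/2$.

These are Lipschitz estimates for affine or quadratic functions on the unit neighborhood of $P_0$. Their constants are explicit and independent of $\pi$, so $\pi$ can be taken explicit.

Step 2 now applies to $\bar x$. It gives $\|x\|\le2$, which completes (i), and $q(u)\ge1/8-3/32>0$. If $\lfloor u(\bar x_1,\bar x_2)\rfloor$ is a terminal point $(3v,3v)$, then the integer nearest to $u_1/3$ is $v$.

Otherwise take $x'$ as in (12), and let $d=x'-x$. Then $d_1\ge(1-\kappa)\sigma$ and $\|d\|\le(1+3\kappa)\sigma$. Hence

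$$
c^Td\le-(1-4\kappa)\|d\|<-\theta\|d\| .
$$

If $i\ge1$ is in $I(x;\epsilon)$, then

$$
\nabla g_i(x)^Td=g_i(x')-g_i(x)\le-\pi^m+\epsilon<0 .
$$

If $0\in I(x;\epsilon)$, then $\nabla g_0(x)^Td\le-\eta/2-g_0(x)\le-\eta/2+\epsilon<0$. This proves (9). ∎

**Proposition 5.2.** *Let $\theta\in(0,1)$ be any fixed rational number, and let $k\ge3$ be fixed or $k=n$. Then* STAT *is* PLS-*complete. It remains* PLS-*hard for instances with $\|c\|=1$ in which $x_0$ is strictly feasible and every feasible point has norm at most 2 and satisfies the LICQ.*

**Proof.** Membership is Proposition 2.2. For hardness, use the instance of Proposition 5.1 with $x_0=0$. A vector $d$ satisfying (9) lies in $T(x;\epsilon)$ and violates (2). Hence the first two coordinates of any $(\theta,\epsilon)$-stationary point yield a terminal node. ∎

**Note 2.** Because (9) is strict and (ii) allows a small infeasibility, the reduction covers other notions of solution as well. A terminal node is obtained from any exact KKT or Fritz John point. It is also obtained from any point that satisfies (2) and violates the constraints by at most $\epsilon$.

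**Note 3.** Replace the objective in Proposition 5.1 by $\|x-Re_1\|^2/2$ with $R>2/\theta$. For $x\in\mathcal F$ and $d$ as in (9), we have $(x-Re_1)^Td<(2-R\theta)\|d\|<0$. So every stationary point of the problem of projecting $Re_1$ onto $\mathcal F$ also reveals a terminal node. Replacing a global projection by a local one therefore does not, in general, make it tractable.

## 6. A Ball in One or Two Variables

In this section we show that the bound $k\ge3$ in Proposition 5.2 is sharp. The case $k=1$ reduces to $k=2$ by adding a variable that is fixed at zero by two inequalities. So let $k=2$, and translate so that $\hat x=0$.

Compute a minimizer $x^*$ of $c^Tx$ on $P$. If $x^*\in\mathcal F$, it is $(\theta,\epsilon)$-stationary by Proposition 2.1. Assume therefore that $y^*=x^*_{[2]}$ lies in the open disk $\|y\|^2<\delta$. Its distance to the circle has an explicit lower bound $\varrho>0$. The function

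$$
V(y)=\min\{c^Tx:\ x\in P,\ x_{[2]}=y\}
$$

is convex and is minimized at $y^*$. By Hoffman's bound, it is Lipschitz on its domain with an explicit constant.

Parametrize the boundary of $[-1,1]^2$ by arc length $s\in\Re$, starting at a corner, with period 8. *Ray $s$* is the ray from $y^*$ in the corresponding direction. Let $z(s)$ be the point where it meets the circle, and let $\Phi(s)=V(z(s))$, which may be $+\infty$. We need three facts.

**(a)** If $x\in\mathcal F$ and $x_{[2]}$ lies on ray $s$, then $\Phi(s)\le c^Tx$. Indeed, $z(s)$ lies between $y^*$ and $x_{[2]}$, and $V$ is nondecreasing along the ray.

**(b)** On the set where it is finite, $\Phi$ is Lipschitz with an explicit constant $L_\Phi>0$. Indeed, the gauge of the disk with respect to $y^*$ is $1/\varrho$-Lipschitz, and it is at least $1/(2\sqrt\delta)$ on the boundary of the square. So $z$ has an explicit Lipschitz constant.

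**(c)** Given rationals $s$ and $\eta>0$, we can decide in polynomial time whether $\Phi(s)<\infty$. If so, we can compute a rational $x(s)\in\mathcal F$ with $x(s)_{[2]}$ on ray $s$ and $c^Tx(s)\le\Phi(s)+\eta$. To do this, find by linear programming the last point of the ray in the domain of $V$, and test whether it is outside the open disk. If it is, approach $z(s)$ from outside by bisection, and solve the linear program defining $V$ at the point obtained.

Let $\tilde\Phi(s)=c^Tx(s)$, or $\tilde\Phi(s)=+\infty$ if $\Phi(s)=\infty$. We reduce $s$ modulo 8 before the computation, so that $\tilde\Phi$ is periodic. Then $\Phi\le\tilde\Phi\le\Phi+\eta$.

**Algorithm 1**

**Parameters.** An explicit $\alpha^*=8\cdot2^{-j}$, $j\ge 0$, with $L_\Phi\alpha^*\le\theta t_0/2$, and an explicit $\eta$ with $0<\eta<\min\{\theta t_0,\ \theta\varrho\alpha^*\}/2$.

**Step 0.** Choose $s$ so that ray $s$ contains $(x_0)_{[2]}$. Set $\alpha=8$.

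**Step 1.** *(Termination)* If $\alpha=\alpha^*$, return $x(s)$.

**Step 2.** *(Refinement)* Set $\alpha=\alpha/2$. Replace $s$ by a minimizer of $\tilde\Phi$ over $\{s-\alpha,\ s,\ s+\alpha\}$, and go to Step 1.

**Proposition 6.1.** *Under Assumption A, if $k\le2$, then* STAT *can be solved in time polynomial in the encoding length of the data, $x_0$, $\theta$ and $\epsilon$.*

**Proof.** Algorithm 1 makes polynomially many calls to (c), on numbers of polynomial length. Whenever Step 1 is reached,

$$
\tilde\Phi(s)<\infty,\qquad\tilde\Phi(s)\le\min\{\tilde\Phi(s-\alpha),\tilde\Phi(s+\alpha)\}.\tag{13}
$$

Initially this holds by (a) and periodicity. Step 2 preserves it, because each neighbor of the new $s$ is one of the three points compared or one of the two old neighbors.

Suppose that the output $x=x(s)$ is not $(\theta,\epsilon)$-stationary, and take $d$ from Proposition 2.1. For $t\in[0,t_0]$, the point $(x+td)_{[2]}$ is outside the open disk, hence at distance at least $\varrho$ from $y^*$. It therefore lies on a ray $s(t)$, where $s(0)=s$ and $s(\cdot)$ is $2/\varrho$-Lipschitz. By (a),

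$$
\Phi(s(t))\le\tilde\Phi(s)-\theta t.\tag{14}
$$

If $|s(t)-s|=\alpha^*$ for some $t\le t_0$, then $t\ge\varrho\alpha^*/2$. By (14),

$$
\tilde\Phi(s(t))\le\tilde\Phi(s)-\theta\varrho\alpha^*/2+\eta<\tilde\Phi(s),
$$

which contradicts (13). Hence $|s(t_0)-s|<\alpha^*$. Now (b) and (14) give

$$
\tilde\Phi(s)-\eta\le\Phi(s)\le\Phi(s(t_0))+L_\Phi\alpha^*\le\tilde\Phi(s)-\theta t_0/2,
$$

which contradicts the choice of $\eta$. ∎

## 7. A Lower Bound for Feasible Descent

The construction of Section 5 also gives a bound that depends on no complexity hypothesis.

**Proposition 7.1.** *Fix a rational $\theta\in(0,1)$, and let $k\ge3$ be fixed or $k=n$. For every $p\ge4$ there are an instance of* (1) *satisfying Proposition 5.1(i) and a rational $\epsilon>0$, both of size polynomial in $p$, with the following property. Every polygonal path in $\mathcal F$ from the origin to a $(\theta,\epsilon)$-stationary point has at least $2^{p-3}$ segments.*

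**Proof.** Let $N=2^p$. Apply Proposition 5.1 to the map given by $S(v)=v+2$ for odd $v\le N-3$ and $S(v)=v$ otherwise. Its only terminal node is $N-3$. The affine map $x\mapsto u(x_1,x_2)$ sends the path to a polygonal path in $\{q>0\}$. This path starts at $u_1=3$ and ends where $u_1\ge3(N-3)-3/2$.

For odd $v$, the only points of $Z$ with first coordinate strictly between $3v$ and $3v+6$ are row points at height $3v$. Hence

$$
q(u)>0,\quad3v+1\le u_1\le3v+5\quad\Longrightarrow\quad|u_2-3v|<1.\tag{15}
$$

Suppose that $u_1$ varies by at least 16 along one segment. Its range then contains $[3v+1,3v+11]$ for some odd $v$. Applying (15) at $u_1=3v+1$ and $u_1=3v+5$ shows that the slope of the segment is less than $1/2$. Applying it at $u_1=3v+5$, and with $v+2$ at $u_1=3v+7$, shows that the slope exceeds 2. This is a contradiction.

The number of segments is therefore at least $(3N-27/2)/16$, which is at least $N/8$ for $N\ge16$. ∎

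**Note 4.** Both algorithms of [11] restrict their stepsizes so that the linearized constraints hold. On (1), each of their steps therefore follows a feasible segment. If the optional acceleration in their Step 3 is not used, Proposition 7.1 bounds from below their number of successful steps, and hence of objective evaluations, for every choice of directions and parameters. By Proposition 5.2, no acceleration yields a polynomial-time method unless every problem in PLS is solvable in polynomial time.

**Note 5.** These are worst-case results. The hard instances are badly conditioned, their radius is specified to polynomially many binary digits, and the ball is not small compared with $P$. We make no claim about the variant in which the method may change $\delta$. Nor is the obstacle a lack of information about the objective, since a linear function is determined on $P$ by at most $n+1$ of its values. For $k\ge3$ the whole difficulty lies in constraints that are known exactly, together with their derivatives.
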